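# A Short Proof of Datalog Equivalence for Monotonic GNNs with Scoring Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Many link predictors for knowledge graphs consist of a graph neural network (GNN) followed by a scoring function. Morris, Tena Cucala, and Cuenca Grau proved that a monotonic max-sum GNN with unbounded activations and a non-negative bilinear scoring function is equivalent to a program of tree-like Datalog rules, with explicit bounds on depth and fan-out. Their proof builds a second GNN with bounded aggregation, shows that both networks make the same predictions, and extracts rules from the second one. We give a direct, self-contained proof with the same bounds. It consists of one induction over the layers and one inequality for the score. The same induction yields their theorem for max GNNs. Together with Dickson's lemma, it also removes the bilinearity assumption, at the price of a non-explicit bound.

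## 1 Introduction

A common way to predict missing links in a knowledge graph is to compute a vector for each entity with a GNN, and to accept a link when a score of the two vectors reaches a threshold (Schlichtkrull et al. 2018). Such predictions can be explained by a set of rules that derives exactly the same facts on every input.

Equivalent Datalog programs are known for GNNs with non-negative weights. Tena Cucala et al. (2022) obtained them for max aggregation. Sums are harder, since any number of neighbours can affect a sum, whereas a rule has a fixed number of variables. Tena Cucala et al. (2023) overcame this by assigning each layer a *capacity*, which bounds the number of neighbours that matter. Morris, Tena Cucala, and Cuenca Grau (2025) extended both results to models with scoring functions. Their main result, Theorem 15, covers max-sum GNNs with non-negative bilinear scoring functions and bounds the fan-out of the rules in terms of the capacities. Their Theorem 11 covers max GNNs.

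The proof of the main result has three stages.

1. It restricts each aggregation to its capacity, obtaining a second network, and imports a layer-by-layer comparison of the two networks from the journal version of Tena Cucala et al. (2023).
2. It shows that the two networks predict the same links, by an analysis with three cases and further sub-cases.
3. It builds a rule from an auxiliary levelled graph, and proves by another induction that the rule is sound for the second network.

More recently, Wałęga and Cuenca Grau (2026a; 2026b) characterised monotonic GNN node classifiers using unravellings and a well-quasi-order on trees of bounded height. Their argument shows that finitely many trees suffice. It gives no bound on the fan-out of these trees, so it does not yield the theorem above.

**Our Contribution.** We prove the main result of Morris et al. with its original hypotheses and bound (Theorem 9), using no earlier result. Their third stage asks a rule to guarantee that no feature falls when we move to another dataset where the rule applies. Rules of bounded size cannot guarantee this for sums, which is why a second network is needed. We ask for less: *a feature may fall, but not to a value below a cut-off fixed for its layer*. This holds for the given network by one induction (Lemma 5), and it is enough to preserve a prediction. The second network and the comparison between networks thus disappear. The same induction gives the theorem for max GNNs (Theorem 8). It also extends to all monotonically increasing scoring functions (Theorem 10), which addresses a limitation noted by Morris et al.

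The capacities, the cut-offs, and the selection of the largest neighbours come from Tena Cucala et al. (2023), and the cut-off for bilinear scores comes from Morris et al. Our invariant is a one-sided form of the "equal or both large" alternative in those works. They apply it to two networks on one dataset, whereas we apply it to one network on two datasets. Our formulas are built in the usual manner of characteristic formulas in graded modal logic (see Otto 2019).

## 2 Background

We work in the setting of Morris et al. (2025), with $\mathbb N=\{1,2,\dots\}$.

**Datalog.** Fix unary predicates $U_1,\dots,U_\delta$ and a binary predicate $R^c$ for each colour $c$ in a finite set $\mathrm{Col}$. A dataset $D$ is a finite set of facts over these predicates, and $\mathrm{con}(D)$ is its set of constants. We call $e$ a *$c$-neighbour* of $a$ if $R^c(a,e)\in D$.

A rule $r$ is a constant-free implication whose head is an atom and whose body is a conjunction of atoms and inequalities $y\not\approx z$. Head variables need not occur in the body. The set $T_r(D)$ contains the head instance for every substitution into $\mathrm{con}(D)$ that makes the body true in $D$. For a program, that is, a finite set $\mathcal P$ of rules, $T_{\mathcal P}(D)=\bigcup_{r\in\mathcal P}T_r(D)$.

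**Graph Neural Networks.** A *monotonic max-sum GNN* $\mathcal N$ with $L\ge1$ layers assigns labels $\mathbf v^a_\ell\in\mathbb R_{\ge0}^{\delta_\ell}$, for $0\le\ell\le L$, to each $a\in\mathrm{con}(D)$. Here $\delta_0=\delta$, and $\mathbf v_0^a[p]$ is $1$ if $U_p(a)\in D$ and $0$ otherwise. For $\ell\ge1$,

$$
\mathbf v^a_\ell=\sigma_\ell\Big(\mathbf b_\ell+\mathbf A_\ell\mathbf v^a_{\ell-1}+\sum_{c\in\mathrm{Col}}\mathbf B^c_\ell\,\mathbf g^{a,c}_\ell\Big).\tag{1}
$$

The *aggregate* $\mathbf g^{a,c}_\ell[j]$ is the sum of the $k_\ell$ largest values $\mathbf v^e_{\ell-1}[j]$ over the $c$-neighbours $e$ of $a$, or of all these values if there are fewer. The parameter $k_\ell$ lies in $\mathbb N\cup\{0,\infty\}$, and $\mathcal N$ is a *max GNN* if all $k_\ell$ equal $1$.

The entries of $\mathbf A_\ell$ and $\mathbf B^c_\ell$, called *weights*, are non-negative. The bias $\mathbf b_\ell$ is arbitrary. The activation $\sigma_\ell:\mathbb R\to\mathbb R_{\ge0}$ is non-decreasing and acts entrywise. We call the entries of $\mathbf v^a_{\ell-1}$ and of the vectors $\mathbf g^{a,c}_\ell$ the *inputs* of layer $\ell$ at $a$. We put $\delta_{\mathcal N}=\max(\delta_0,\dots,\delta_L)$.

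**Scoring Functions.** A scoring function $f$ has a threshold $t_f\in\mathbb R$ and assigns a real number $f(R,\mathbf h,\mathbf t)$ to each binary predicate $R$ and vectors $\mathbf h,\mathbf t\in\mathbb R^{\delta_L}$. The predictions of $(\mathcal N,f)$ on $D$ are

$$
T_{\mathcal N,f}(D)=\{R(a,b)\mid a,b\in\mathrm{con}(D),\ f(R,\mathbf v^a_L,\mathbf v^b_L)\ge t_f\}.
$$

We call $f$ *monotonically increasing* if, on non-negative vectors, it is non-decreasing in every entry. It is *non-negative bilinear* if $f(R,\mathbf h,\mathbf t)=\mathbf h^\top\mathbf M_R\mathbf t$ for matrices $\mathbf M_R$ with non-negative entries.

A rule $r$ is *sound* for $(\mathcal N,f)$ if $T_r(D)\subseteq T_{\mathcal N,f}(D)$ for all $D$. A program $\mathcal P$ is *equivalent* to $(\mathcal N,f)$ if $T_{\mathcal P}(D)=T_{\mathcal N,f}(D)$ for all $D$.

**Tree-Like Rules.** The equivalent programs consist of rules of the following shape.

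**Definition 1.** The formulas *tree-like for $x$* are generated as follows.

1. $\top$ and each $U_p(x)$ are tree-like for $x$.
2. So is the conjunction of two formulas tree-like for $x$ that share no variable other than $x$.
3. So is $\bigwedge_{i=1}^n\big(R^c(x,y_i)\wedge\varphi_i\big)\wedge\bigwedge_{i<j}y_i\not\approx y_j$, where each $\varphi_i$ is tree-like for $y_i$, and the variable sets of the $\varphi_i$, roots included, are disjoint and avoid $x$.

The binary atoms of such a formula form a tree with root $x$. The formula is *$(p,o)$-tree-like* if this tree has depth at most $p$ and each variable at depth $i$ has at most $o\cdot(p-i)$ children. The number of children is the variable's *fan-out*. A rule $\varphi\wedge\psi\to R(x,y)$ is *$(p,o)$-tree-like* if $\varphi$ and $\psi$ are variable-disjoint $(p,o)$-tree-like formulas with roots $x$ and $y$.

(The definition printed by Morris et al. omits "other than $x$" and has $i\le j$. We use the reading that their proofs use.)

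We identify rules up to variable renaming and treat bodies as sets of literals. There are then finitely many $(p,o)$-tree-like rules, as their number of variables is bounded. We write $D\models\varphi(a)$ if some substitution into $\mathrm{con}(D)$ satisfies $\varphi$ and sends its root to $a$. The rule above derives $R(a,b)$ exactly when $D\models\varphi(a)$ and $D\models\psi(b)$, whether or not $a=b$.

**Capacities.** Let $\mathcal X_\ell$ be the set of all entries of layer-$\ell$ labels, over all datasets. The next lemma, proved in Appendix A.1, ensures that the minima in the statement of the main theorem exist. A fact of this kind is already used by Tena Cucala et al. (2023).

**Lemma 2.** *If all activations are unbounded, then $\mathcal X_\ell\cap[0,t]$ is finite for all $\ell$ and all real $t\ge0$.*

Call a layer $\ell\ge1$ *constant* if all its weights are zero or $\mathcal X_{\ell-1}=\{0\}$. Such a layer always outputs $\sigma_\ell(\mathbf b_\ell)$.

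**Definition 3.** Suppose all activations are unbounded, and fix a *cut-off* $\alpha\in\mathbb N$. Let $s$ be the last constant layer, or $0$ if there is none. For $\ell>s$, let $w_\ell$ be the least positive weight of layer $\ell$, let $b^{\min}_\ell$ be the least entry of $\mathbf b_\ell$, and let $\epsilon_\ell$ be the least positive element of $\mathcal X_{\ell-1}$. Put $\alpha_L=\alpha$. For $\ell=L,\dots,s+1$, take the least $\beta_\ell\in\mathbb N$ with $\sigma_\ell(\beta_\ell)\ge\alpha_\ell$, and put

$$
\alpha_{\ell-1}=\frac{\beta_\ell-b^{\min}_\ell}{w_\ell},\qquad
\mathcal C_\ell=\min\Big(k_\ell,\ \max\big(0,\lceil\alpha_{\ell-1}/\epsilon_\ell\rceil\big)\Big).
$$

Put $\mathcal C_\ell=0$ for $1\le\ell\le s$, and let $\mathcal C(\alpha)=\max(\mathcal C_1,\dots,\mathcal C_L)$.

For a max GNN, with bounded or unbounded activations, we also allow the cut-off $\alpha=\infty$. We then put $s=0$, all $\alpha_\ell=\infty$, and all $\mathcal C_\ell=k_\ell=1$, so that $\mathcal C(\infty)=1$.

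For finite $\alpha$, these are the numbers produced by Algorithm 1 of Morris et al. One may also take for $\mathcal X_\ell$ the possibly larger sets defined inductively by Tena Cucala et al. (2023, Definition 7). All proofs below apply verbatim to either choice.

## 3 Sound Rules

In this section, we construct a small sound rule for each prediction. Fix a monotonic max-sum GNN $\mathcal N$ and a cut-off $\alpha$ as in Definition 3, and put $o=|\mathrm{Col}|\cdot\delta_{\mathcal N}\cdot\mathcal C(\alpha)$.

**Definition 4.** We write $p\preceq_\theta q$ if $q\ge\min(p,\theta)$, and extend this to vectors entrywise. Equivalently, $q<p$ implies $q\ge\theta$.

**Constructing the Formulas.** Fix a dataset $D$. For $a\in\mathrm{con}(D)$, let $\varphi^a_s(x)$ be the conjunction of all $U_p(x)$ with $U_p(a)\in D$.

For $\ell>s$, $c\in\mathrm{Col}$, and $1\le j\le\delta_{\ell-1}$, let $W_{c,j}$ consist of the $\mathcal C_\ell$ $c$-neighbours $e$ of $a$ with the largest values $\mathbf v^e_{\ell-1}[j]$. Break ties arbitrarily, and take all $c$-neighbours if there are fewer. Define

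$$
\varphi^a_\ell(x)=\varphi^a_{\ell-1}(x)\wedge\bigwedge_{c,j}\Bigg(\bigwedge_{e\in W_{c,j}}\big(R^c(x,y_e)\wedge\varphi^e_{\ell-1}(y_e)\big)\wedge\bigwedge_{\substack{\{d,e\}\subseteq W_{c,j}\\ d\ne e}}y_d\not\approx y_e\Bigg).\tag{2}
$$

The variables $y_e$ are fresh for each pair $(c,j)$, and each subformula gets fresh non-root variables.

**Lemma 5.** *Let $s\le\ell\le L$ and $a\in\mathrm{con}(D)$.*

1. *The formula $\varphi^a_\ell$ is $(\ell,o)$-tree-like, and $D\models\varphi^a_\ell(a)$.*
2. *If $D'\models\varphi^a_\ell(a')$, then $\mathbf v^a_\ell\preceq_{\alpha_\ell}\mathbf u^{a'}_\ell$, where $\mathbf u$ denotes the labels that $\mathcal N$ computes on $D'$.*

*Proof.* We use induction on $\ell$. For $\ell=s$, part 1 is immediate. Part 2 holds because $\mathbf v^a_s\le\mathbf u^{a'}_s$: the unary atoms ensure this if $s=0$, and otherwise layer $s$ is constant. Now let $\ell>s$.

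**Shape.** In (2), the root has at most $o(\ell-1)+|\mathrm{Col}|\,\delta_{\ell-1}\mathcal C_\ell\le o\ell$ children. Any other variable lies at some depth $i$ in an $(\ell-1,o)$-tree-like subformula. Its depth in (2) is at most $i+1\le\ell$, and its fan-out is at most $o(\ell-(i+1))$, as required. To satisfy (2) in $D$, send $x$ to $a$ and each $y_e$ to $e$, and use the induction hypothesis for the subformulas.

**Inputs.** Let $D'\models\varphi^a_\ell(a')$ and put $\theta=\alpha_{\ell-1}$. We claim that any input of layer $\ell$ that is smaller at $a'$ than at $a$ is at least $\theta$ at $a'$. For the entries of the previous label, this is the induction hypothesis for the conjunct $\varphi^a_{\ell-1}(x)$.

Consider then the aggregate for a pair $(c,j)$, with value $g$ at $a$ and value $g'<g$ at $a'$. Write $W=W_{c,j}$. Formula (2) provides distinct $c$-neighbours $e'$ of $a'$, one for each $e\in W$, with $D'\models\varphi^e_{\ell-1}(e')$. Since $|W|\le k_\ell$ and labels are non-negative,

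$$
g'\ge\sum_{e\in W}\mathbf u^{e'}_{\ell-1}[j].
$$

If some term $\mathbf u^{e'}_{\ell-1}[j]$ is smaller than $\mathbf v^e_{\ell-1}[j]$, then it is at least $\theta$ by induction, and hence so is $g'$. Otherwise, $g>g'\ge\sum_{e\in W}\mathbf v^e_{\ell-1}[j]$. This forces $\mathcal C_\ell<k_\ell$, and $W$ must omit a $c$-neighbour with a positive value. So $W$ has $\mathcal C_\ell$ members, all with positive values, and $g'\ge\mathcal C_\ell\,\epsilon_\ell\ge\theta$ by Definition 3. This proves the claim.

If $\alpha=\infty$, neither case can occur, since $\theta=\infty$ and $\mathcal C_\ell=k_\ell$. Then no input falls, so no output falls and we are done. Assume therefore that $\alpha$ is finite.

**Outputs.** Suppose $\mathbf u^{a'}_\ell[i]<\mathbf v^a_\ell[i]$. Then some input with a positive weight in row $i$ of (1) is smaller at $a'$ than at $a$. By the claim, its value $z$ at $a'$ is at least $\theta$. Dropping the other weighted inputs, which are non-negative, gives

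$$
\mathbf u^{a'}_\ell[i]\ \ge\ \sigma_\ell(b^{\min}_\ell+w_\ell z)\ \ge\ \sigma_\ell(b^{\min}_\ell+w_\ell\theta)\ =\ \sigma_\ell(\beta_\ell)\ \ge\ \alpha_\ell.\qquad\square
$$

**From Formulas to Rules.** The scoring function enters only through the following property.

**Definition 6.** The cut-off $\alpha$ is *adequate* for $(\mathcal N,f)$ if $f(R,\mathbf h,\mathbf t)\ge t_f$ implies $f(R,\mathbf h',\mathbf t')\ge t_f$, for every $R$ and all vectors $\mathbf h\preceq_\alpha\mathbf h'$ and $\mathbf t\preceq_\alpha\mathbf t'$ with entries in $\mathcal X_L$.

**Proposition 7.** *If $\alpha$ is adequate, then the sound $(L,o)$-tree-like rules form a program equivalent to $(\mathcal N,f)$. If also $\mathcal C(\alpha)\le1$, then those without inequalities suffice.*

*Proof.* Sound rules derive only predicted facts. Conversely, let $R(a,b)\in T_{\mathcal N,f}(D)$. Using disjoint variables for the two formulas, form the rule

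$$
\varphi^a_L(x)\wedge\varphi^b_L(y)\to R(x,y).
$$

By Lemma 5(1), it is $(L,o)$-tree-like and derives $R(a,b)$ from $D$. Suppose it derives $R(a',b')$ from $D'$. Lemma 5(2) gives $\mathbf v^a_L\preceq_\alpha\mathbf u^{a'}_L$ and $\mathbf v^b_L\preceq_\alpha\mathbf u^{b'}_L$, so $R(a',b')\in T_{\mathcal N,f}(D')$ by adequacy. Hence the rule is sound. If $\mathcal C(\alpha)\le1$, each $W_{c,j}$ has at most one member, so (2) contains no inequalities. $\square$

## 4 Equivalent Programs

Each equivalence theorem now follows by naming an adequate cut-off.

**Monotonic Max GNNs.** We begin with Theorem 11 of Morris et al.

**Theorem 8.** *A monotonic max GNN $\mathcal N$ with a monotonically increasing scoring function $f$ is equivalent to the program of all inequality-free $(L,|\mathrm{Col}|\cdot\delta_{\mathcal N})$-tree-like rules that are sound for $(\mathcal N,f)$.*

*Proof.* The relation $\preceq_\infty$ is $\le$, so the cut-off $\infty$ is adequate. Apply Proposition 7 with $\mathcal C(\infty)=1$. $\square$

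**Monotonic Max-Sum GNNs.** Let $\mathcal N$ have unbounded activations, and let $f$ be non-negative bilinear. Morris et al. define their bound as follows. Put $\alpha_R=1$ if $\mathbf M_R=0$ or $\mathcal X_L=\{0\}$. Otherwise, let $\alpha_R\in\mathbb N$ be least with

$$
\alpha_R\,w_R\,\epsilon\ge t_f,\tag{3}
$$

where $w_R$ is the least positive entry of $\mathbf M_R$ and $\epsilon$ is the least positive element of $\mathcal X_L$. Finally, put $\alpha=\max_R\alpha_R$ and $\mathcal C_{\mathcal N,f}=\mathcal C(\alpha)$. We can now prove their main result, Theorem 15.

**Theorem 9.** *A monotonic max-sum GNN $\mathcal N$ with unbounded activations and a non-negative bilinear scoring function $f$ is equivalent to the program of all $(L,|\mathrm{Col}|\cdot\delta_{\mathcal N}\cdot\mathcal C_{\mathcal N,f})$-tree-like rules that are sound for $(\mathcal N,f)$.*

*Proof.* By Proposition 7, it suffices to show that $\alpha$ is adequate. Take vectors as in Definition 6 with $\sum_{i,j}\mathbf h[i]\,\mathbf M_R[i,j]\,\mathbf t[j]\ge t_f$. If no term falls on passing to $\mathbf h'$ and $\mathbf t'$, we are done.

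Otherwise, let the term $(i,j)$ fall. Its three original factors are then positive, so (3) applies. Since $\alpha>0$, both $\mathbf h'[i]$ and $\mathbf t'[j]$ are positive, and hence at least $\epsilon$. One of them has fallen, and is therefore at least $\alpha$. All terms are non-negative, so

$$
f(R,\mathbf h',\mathbf t')\ \ge\ \mathbf h'[i]\,\mathbf M_R[i,j]\,\mathbf t'[j]\ \ge\ \alpha\,w_R\,\epsilon\ \ge\ t_f.\qquad\square
$$

For example, take a one-layer ReLU network whose single feature counts the neighbours satisfying $U_1$. Let the score be the product of the two counts, with threshold $3$. Then $\alpha=\mathcal C_1=3$. If $a$ has a hundred neighbours and $b$ has one, all satisfying $U_1$, the rule asks for three such neighbours of $x$ and one of $y$. On another dataset the score may fall from $100$ to $3$, but the prediction survives.

**Other Scoring Functions.** Bilinearity served only to give a formula for the cut-off. Some adequate cut-off exists for every monotonically increasing scoring function.

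**Theorem 10.** *For every monotonic max-sum GNN $\mathcal N$ with unbounded activations and every monotonically increasing scoring function $f$, there is $\alpha\in\mathbb N$ such that the sound $(L,|\mathrm{Col}|\cdot\delta_{\mathcal N}\cdot\mathcal C(\alpha))$-tree-like rules form a program equivalent to $(\mathcal N,f)$.*

The proof is in Appendix A.2. It uses finiteness of minimal elements, as Wałęga and Cuenca Grau (2026a) do, but for label vectors in place of trees.

## 5 Conclusion

We proved both equivalence theorems of Morris et al., with their original bounds, from one induction on the given network. The simplification comes from allowing features to fall as long as they stay at or above a cut-off. This also separates the GNN from the scoring function, which only has to supply an adequate cut-off.

A limitation is that the cut-off in Theorem 10 is not explicit, unlike the one in Theorem 9. Finding small adequate cut-offs for particular non-bilinear families is left for future work.

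## A Remaining Proofs

### A.1 Lemma 2

*Proof.* We use induction on $\ell$, starting from $\mathcal X_0\subseteq\{0,1\}$. For $\ell\ge1$, choose $q$ with $\sigma_\ell(q)>t$. By (1), every element of $\mathcal X_\ell\cap[0,t]$ has the form $\sigma_\ell(\mathbf b_\ell[i]+S)$ with $S<q-\mathbf b_\ell[i]$. Here $S$ is a finite, possibly empty, sum of products of a positive weight and a positive element of $\mathcal X_{\ell-1}$.

By induction, only finitely many such products lie below $q-\mathbf b_\ell[i]$. Finitely many positive numbers have only finitely many sums below a given bound, even with repetition. So there are finitely many choices of $i$ and $S$. $\square$

### A.2 Theorem 10

*Proof.* Dickson's lemma (Dickson 1913) states that every $Y\subseteq\mathbb N^n$ has a finite subset $F$ such that each member of $Y$ is entrywise at least some member of $F$. By Lemma 2, $\mathcal X_L$ is order-isomorphic to a subset of $\mathbb N$. Hence, for each $R$, the set

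$$
Y_R=\{(\mathbf h,\mathbf t)\in\mathcal X_L^{2\delta_L}\mid f(R,\mathbf h,\mathbf t)\ge t_f\}
$$

has such a finite subset $F_R$. Choose $\alpha\in\mathbb N$ at least as large as every entry of every member of the sets $F_R$.

Let $(\mathbf h,\mathbf t)\in Y_R$ and $(\mathbf h,\mathbf t)\preceq_\alpha(\mathbf h',\mathbf t')$. Pick $\mathbf m\in F_R$ with $\mathbf m\le(\mathbf h,\mathbf t)$. The entries of $\mathbf m$ are also at most $\alpha$, so $\mathbf m\le(\mathbf h',\mathbf t')$ by Definition 4. Monotonicity of $f$ gives $f(R,\mathbf h',\mathbf t')\ge t_f$. Thus $\alpha$ is adequate, and Proposition 7 applies. $\square$
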